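\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Spike Formation and the Exact Prohorov Error of the Least Squares Estimator of a Random Diffusivity, with Application to the Transdermal Transport of Alcohol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the unregularized least squares estimator of the Prohorov metric framework looks like when the true distribution has a positive continuous density. We consider a parabolic model for an alcohol biosensor with diffusivity in $[a,b]$, sampled at $n$ times and fitted on $M$ equally spaced nodes. The estimator collapses onto isolated spikes, and we find their number, spacing and masses to leading order, whatever the relative growth of $n$ and $M$. All are governed by $L=\min\{\frac12\log n,\beta\sqrt M\}$, where $\beta$ depends only on $a/b$. The Prohorov error of the gain-weighted diffusivity distribution, multiplied by $L$, converges in probability to $\pi(b^2-a^2)\K(a/b)/(2b)$, with $\K$ the complete elliptic integral. The limit does not depend on the true density, the inputs, the time horizon or the noise level. When $M=o(\log^2 n)$, the scheme uses only on the order of $\sqrt M$ nodes and converges at the rate $M^{-1/2}$, even for exact data. We show that a graded mesh removes this loss, and that smoothing the spikes removes the leading term of the error.

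\medskip\noindent\textbf{Keywords:} Prohorov metric; Nonnegative least squares; Random partial differential equations; Positive quadrature; Equilibrium measure; Alcohol biosensor
\end{abstract}

\section{Introduction}

A transdermal alcohol biosensor records the ethanol that reaches the surface of the skin. The relation between its signal and the breath alcohol concentration changes with the wearer, the device and the ambient conditions. One can account for this by letting the parameters of a transport model be random and fitting their distribution to pooled data. Asserian, Luczak and Rosen \cite{ALR} do so for the dimensionless system
\begin{align}
x_t(t,\eta)&=q_1x_{\eta\eta}(t,\eta),\qquad 0<\eta<1,\quad t>0,\label{pde1}\\
q_1x_\eta(t,0)&=x(t,0),\qquad q_1x_\eta(t,1)=q_2u(t),\\
x(0,\eta)&=0,\qquad y(t)=x(t,0).\label{pde3}
\end{align}
Here $u$ and $y$ are the breath and transdermal concentrations, $q_1$ is a random diffusivity, and $q_2$ is a random gain.

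Working in the Prohorov metric framework of Banks and his coauthors \cite{BB,BFR}, they minimize a least squares criterion for the mean output over the probability measures on a uniform mesh. They prove existence, consistency under an identifiability hypothesis, and subsequential convergence as the mesh and the Galerkin scheme are refined. They also report ill-conditioning on fine meshes, and they add a roughness penalty to keep the fitted weights from oscillating.

Our question is what these oscillations are. Which nodes does the unpenalized estimator use, how much mass does it put on them, and how far from the truth does this leave it? To leading order the answer is deterministic. Suppose that there are $n$ sampling times and $M$ equally spaced nodes for $q_1\in[a,b]$. Let $\K$ and $\K'$ be the complete elliptic integrals of the first kind with moduli $a/b$ and $\sqrt{1-a^2/b^2}$, and put
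\begin{equation}\label{L}
L=\min\Big\{\tfrac12\log n,\ \beta\sqrt M\Big\},\qquad \beta=\frac{\tau_*\K}{b}\sqrt{\frac{a(a+b)}2},
\end{equation}
where $\tau_*\in(0,7.67)$ is an absolute constant defined in Section~\ref{sec:quad}. We prove that the estimator consists of $(1+o(1))\K'L/(2\pi\K)$ spikes. They are locally equally spaced, and their limiting density is
\begin{equation}\label{omega}
\omega(q)=\frac{b}{\K'\sqrt{(q^2-a^2)(b^2-q^2)}},\qquad a<q<b.
\end{equation}
To this order, the true distribution affects only their masses. The Prohorov error is asymptotic to $\pi(b^2-a^2)\K/(2bL)$. There is thus a sharp transition at $M=(\log n)^2/(4\beta^2)$. Above it, the spikes are caused by the noise. Below it, they are caused by the mesh, and the error has order $M^{-1/2}$ although the mesh carries measures within $O(1/M)$ of the truth.

The closest earlier results concern the nonparametric maximum likelihood estimator of a mixing distribution. Lindsay \cite{Lindsay} characterized its support by a gradient function and showed that $n$ atoms suffice. Polyanskiy and Wu \cite{PW} reduced this to $O(\log n)$ for Gaussian and related mixtures by counting complex zeros of the derivative of that function, a device also used in \cite{DYPS}. Han, Shen and Wu \cite{HSW} treat Gaussian mixtures in all dimensions, and Polyanskiy and Sellke \cite{PS} describe the estimator on a fine grid for a fixed sample. Logarithmic upper bounds on the Wasserstein error are given in \cite{SGS}. We take the zero counting idea from \cite{PW}. To obtain exact constants and the positions of the spikes, we combine it with a matching lower bound on the local density of the zeros, and with an inversion estimate for \eqref{pde1}--\eqref{pde3} that loses nothing in the exponent.

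Two other ingredients have classical sources. The logarithmic resolution limit of Laplace inversion is known from singular value analysis \cite{BBP}, and conformal changes of variable are standard in quadrature \cite{HT}; an elliptic one is used for exponential sums in \cite{Koyama}. It is also known that positive quadrature rules on $M$ equally spaced nodes reach only a degree of order $\sqrt M$ \cite{Wilson,Huy}. We need, and prove, a version of this fact with a sharp constant.

The paper is organized as follows. Section~\ref{sec:model} describes the estimator and our assumptions. Section~\ref{sec:quad} treats positive quadrature on the mesh. Section~\ref{sec:main} contains the main result, Theorem~\ref{main}, and two ways of reducing the error. In Section~\ref{sec:app} we verify the assumptions for the alcohol model and its Galerkin approximations. Section~\ref{sec:disc} discusses the scope of the results.

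\section{The Mathematical Model}\label{sec:model}

Fix $0<a<b$ and $0<a'\le b'$, and let $E=[a,b]$ and $Q=E\times[a',b']$. There are $m$ episodes, each observed at the times $t_k=kT/n$, $k=1,\dots,n$. We consider any system whose vector of $m$ outputs has the form $q_2\phi(q_1)$, with $\phi(q)\in C([0,T];\R^m)$. Let $\phi^N$ denote numerical approximations to $\phi$; the choice $\phi^N=\phi$ is allowed. For a signed measure $\mu$ on $E$ with total variation $\|\mu\|$, put $\Phi\mu=\int\phi\,d\mu$ and $\Phi^N\mu=\int\phi^N\,d\mu$. We write
\[
\langle y,z\rangle_n=\frac1{mn}\sum_{i=1}^m\sum_{k=1}^ny_i(t_k)z_i(t_k),
\]
and $\|\cdot\|_n$ for the associated norm on sampled values.

If $(q_1,q_2)$ has distribution $P$, the mean output is $\Phi\nu_P$, where
\[
\nu_P(B)=\int_{B\times[a',b']}q_2\,dP .
\]
The data therefore depend on $P$ only through $\nu_P$, and we state our results for this measure. Its normalization is the law of $q_1$ when $q_1$ and $q_2$ are independent, and in particular when $a'=b'$. With $\nu_0=\nu_{P_0}$ for the true distribution $P_0$, the observations are $Y=\Phi\nu_0+e$ at the sampling times.

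Let $S_M=\{a+k\ell:0\le k<M\}$, where $\ell=(b-a)/(M-1)$, and let $S_\infty=E$. Thus $M$ counts the nodes along the $q_1$ axis only. Take any mesh for $q_2$ that contains $a'$ and $b'$, and allow real weights. A distribution $\hat P$ on the product mesh is then a least squares estimator in the sense of \cite{ALR} exactly when $\hat\nu=\nu_{\hat P}$ satisfies
\begin{equation}\label{lse}
\hat\nu\in\arg\min\big\{\|Y-\Phi^N\nu\|_n:\ \nu\ge0,\ \supp\nu\subset S_M,\ a'\le\|\nu\|\le b'\big\}.
\end{equation}
Throughout, $\hat\nu$ is any measurable choice of minimizer. A \emph{spike} of $\hat\nu$ is a maximal run of consecutive nodes with positive mass, or an atom if $M=\infty$. A \emph{gap} is the open interval between two consecutive spikes.

For probability measures, the Prohorov distance $\rho(\mu,\nu)$ is the infimum of the $r>0$ such that $\mu(B)\le\nu(B^r)+r$ for all Borel sets $B$, where $B^r$ is the $r$-neighborhood of $B$. For other nonzero positive measures, $\rho$ denotes the distance between their normalizations.

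We make the following assumptions on the experiment.
\begin{itemize}[leftmargin=0.45in]
\item[\textbf{A1.}] The errors $e_{k,i}$ are i.i.d.\ with a fixed distribution of mean $0$ and variance $\sigma^2\in(0,\infty)$.
\item[\textbf{A2.}] The measure $\nu_0$ has a continuous, strictly positive density $f_0$ on $E$.
\item[\textbf{A3.}] As $n\to\infty$, $M=M(n)\to\infty$, the value $M=\infty$ being allowed. The index $N=N(n)$ is so large that $\sup_{q\in E}\|\phi^N(q)-\phi(q)\|_\infty\le1/n$.
\end{itemize}
Let $\Pi=\{\re q>0\}$, and let $H^\infty$ be the space of bounded holomorphic functions on $\Pi$. The assumptions on the system, all proved for \eqref{pde1}--\eqref{pde3} in Section~\ref{sec:app}, are as follows.
\begin{itemize}[leftmargin=0.45in]
\item[\textbf{B1.}] For each $j\ge0$, $\sup_{q\in E}\|\partial_t^j\phi(q)\|_\infty<\infty$.
\item[\textbf{B2.}] The maps $\phi$ and $\phi^N$ extend to holomorphic maps $\Pi\to C([0,T];\mathbb C^m)$, bounded on compact sets uniformly in $N$, and $\phi^N\to\phi$ uniformly on $E$.
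\item[\textbf{B3.}] For each $\delta\in(0,1)$ there is $C_\delta$ such that $|\int f\,d\mu|\le C_\delta\|f\|_{H^\infty}\|\Phi\mu\|_\infty^{1-\delta}$ whenever $f\in H^\infty$ and $\|\mu\|\le1$.
\end{itemize}

The natural coordinate on $E$ comes from a conformal map. We also write $\omega$ for the measure $\omega(q)\,dq$, and we set
\[
\gamma=\frac{\pi\K}{\K'},\qquad\theta(q)=\pi\int_a^q\omega(x)\,dx,\qquad\chi_j=\cos j\theta,\qquad\T_J=\operatorname{span}_{\R}\{\chi_0,\dots,\chi_J\}.
\]
Let $G(z,w)=\log|(z+\bar w)/(z-w)|$ be the Green function of $\Pi$.

\begin{lemma}\label{conf}
The measure $\omega$ has mass one, and $\int G(x,q)\,d\omega(q)=\gamma$ for all $x\in E$. The function $\cos\theta$ extends to a conformal map of $\Pi$ onto the interior of the ellipse with foci $\pm1$ and sum of semiaxes $e^\gamma$. In particular, $\|\chi_j\|_{H^\infty}\le e^{\gamma j}$.
\end{lemma}

\begin{proof}
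The integrals of $|(q^2-a^2)(b^2-q^2)|^{-1/2}$ over $(0,a)$ and $(a,b)$ are $\K/b$ and $\K'/b$. In the variable $q^2$, the function $\theta$ is a Schwarz--Christoffel integral. It maps the first quadrant onto the rectangle $0<\re\theta<\pi$, $0<\im\theta<\gamma$, and it sends $a,b,\infty,0$ to $0,\pi,\pi+i\gamma,i\gamma$. The cosine maps this rectangle onto half of the ellipse, and Schwarz reflection gives the conformal map. The function $\gamma-\im\theta$, extended evenly across the real axis, is bounded on $\Pi$, vanishes on its boundary and has distributional Laplacian $-2\pi\omega$. It is therefore the Green potential of $\omega$, and it equals $\gamma$ on $E$.
\end{proof}

By \textbf{B2}, Lemma~\ref{conf} and Bernstein's bound for Chebyshev coefficients,
\begin{equation}\label{cheb}
\phi^N(q)=\sum_{j\ge0}\alpha_j^N\chi_j(q),\qquad\|\alpha_j^N\|_\infty\le C_\delta e^{-(1-\delta)\gamma j}
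\end{equation}
for $q\in E$ and every $\delta\in(0,1)$. We shall also use the Gagliardo--Nirenberg inequality in the following form. If $F$ ranges over a family of functions on an interval of fixed length, with uniformly bounded derivatives of each order $j\ge0$, then
\begin{equation}\label{GN}
\|F^{(j)}\|_\infty\le C_{j,\delta}\|F\|_{L^2}^{1-\delta}.
\end{equation}
For $\mu$ of bounded total variation, \textbf{B1} and \textbf{A3} give $\|\Phi\mu\|_{L^2}\le C(\|\Phi^N\mu\|_n+1/n)$. Together with \eqref{GN} and \textbf{B3}, this yields
\begin{equation}\label{stab}
\|\Phi^N\mu\|_\infty+\sup_{\|f\|_{H^\infty}\le1}\Big|\int f\,d\mu\Big|\le C_\delta\big(\|\Phi^N\mu\|_n+1/n\big)^{1-\delta}.
\end{equation}

\section{Existence and Accuracy of Positive Quadrature Rules}\label{sec:quad}

This section uses only \textbf{A2}. We identify elements of $\T_J$ with even trigonometric polynomials in $\theta$. In this variable $\nu_0$ has the density $\tilde f_0=f_0/(\pi\omega)$, which we extend to a continuous, even, $2\pi$-periodic function. At the endpoints,
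\begin{equation}\label{edge}
\theta(q)\sim\kappa_a\sqrt{q-a},\qquad\pi-\theta(q)\sim\kappa_b\sqrt{b-q},\qquad\kappa_x=\frac{\pi b}{\K'}\sqrt{\frac2{x(b^2-a^2)}}.
\end{equation}
Thus $\kappa_b<\kappa_a$ and $\tilde f_0\asymp|\sin\theta|$. We put $\Delta=\kappa_a\sqrt\ell$.

A measure $\nu\ge0$ on $E$ is \emph{$J$-exact} if it agrees with $\nu_0$ on $\T_J$. It is \emph{$J$-accurate} if $|\int\chi_j\,d(\nu-\nu_0)|\le J^{-4}$ for $0\le j\le J$. The first lemma is a form of the Chebyshev--Markov--Stieltjes inequalities.

\begin{lemma}\label{cms}
As $J\to\infty$, uniformly over $J$-accurate measures $\nu$ and $x\in E$,
\begin{equation}\label{cmsineq}
\big|\nu[a,x]-\nu_0[a,x]\big|\le\frac1J\Big(\frac{f_0(x)}{\omega(x)}+o(1)\Big),
\end{equation}
where $1/\omega=0$ at $a$ and $b$. Moreover, $\rho(\nu,\nu_0)\le(1+o(1))/(J\min\omega)$.
\end{lemma}

\begin{proof}
Let $\xi=\theta(x)$, let $1_\xi$ be the indicator of the arc $[-\xi,\xi]$, and let $\mathcal F(t)=\sum_{|j|\le J}(1-\frac{|j|}{J+1})e^{ijt}$ be the Fej\'er kernel. Selberg's polynomials \cite{Vaaler} are elements $V^\pm\in\T_J$ with $V^-\le1_\xi\le V^+$ and
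\[
\int_0^\pi|V^\pm-1_\xi|\,d\theta=\frac\pi{J+1},\qquad V^+-V^-=\frac{\mathcal F(\theta-\xi)+\mathcal F(\theta+\xi)}{J+1}.
\]
The second identity shows that $J|V^\pm-1_\xi|$ concentrates at $\pm\xi$, uniformly in $\xi$. Hence $\int|V^\pm-1_\xi|\,d\nu_0=(\pi\tilde f_0(\xi)+o(1))/J$. The coefficients of $V^\pm$ are bounded, so $\int V^\pm d(\nu-\nu_0)=O(J^{-3})$. This proves \eqref{cmsineq}.

The total masses differ by at most $J^{-4}$. Let $F$ and $F_0$ be the distribution functions of the normalized measures, and let $r=(1+\delta)/(J\min\omega)$ with $\delta>0$ fixed. Since $f_0$ is positive and uniformly continuous, \eqref{cmsineq} gives $F_0(x-r)\le F(x)\le F_0(x+r)$ for all $x$ once $J$ is large. The quantile coupling then moves no mass farther than $r$, so $\rho(\nu,\nu_0)\le r$.
\end{proof}

By Farkas' lemma, a finite set $S\subset E$ carries a $J$-exact measure if and only if $\int V\,d\nu_0\ge0$ for every $V\in\T_J$ that is nonnegative on $S$. We write $V_-=\max\{-V,0\}$.

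\begin{lemma}\label{neg}
There is a constant $C$ with the following properties. Every $V\in\T_J$, $J\ge1$, satisfies $\|V\|_\infty\le CJ^2\int|V|\,d\nu_0$. If $V\ge0$ on $S$, $0<\eta\le1$, and $B=\{q:\operatorname{dist}(\theta(q),\theta(S))\le\eta/J\}$, then
\[
\int_BV_-\,d\nu_0\le C\eta\int|V|\,d\nu_0 .
\]
Consequently there is $c_0>0$ such that $S$ carries a $J$-exact measure whenever every point of $[0,\pi]$ is within $c_0/J$ of $\theta(S)$.
\end{lemma}

\begin{proof}
We have $\|V\|_\infty\le CJ\int_0^\pi|V|\,d\theta$. For small $c$, the set $\{\sin\theta<c/J\}$ therefore contributes at most half of $\int_0^\pi|V|\,d\theta$. It follows that $\int_0^\pi|V|\,d\theta\le CJ\int|V|\,d\nu_0$, which gives the first claim.

Convolution with $Jk(J\,\cdot)$ reproduces $V$ if $k$ is a Schwartz function with Fourier transform $1$ on $[-1,1]$. Differentiating this identity and using the mean value theorem, we find for $\theta\in\theta(B)$ that
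\[
V_-(\theta)\le C\eta J\int_\R|V(t)|\,(1+J|\theta-t|)^{-3}\,dt .
\]
Multiply by $|\sin\theta|\le|\sin t|+|\theta-t|$ and integrate. This bounds $\int_BV_-\,d\nu_0$ by $C\eta\int_0^\pi|V(t)|(\sin t+1/J)\,dt$, and the second claim follows. The last claim follows from $\int V\,d\nu_0=\int|V|\,d\nu_0-2\int V_-\,d\nu_0$.
\end{proof}

Near $a$, the nodes of $S_M$ lie at $\theta\approx\Delta\sqrt k$, $k=0,1,\dots$. This suggests the following definition. Put $I(g)=\int_0^\infty g(\sqrt x)\,dx$. Call $\tau>0$ \emph{admissible} if there are weights $w_k\ge0$ such that
\begin{equation}\label{adm}
\sum_{k\ge0}w_k\,g(\sqrt k)=I(g)
\end{equation}
for every even Schwartz function $g$ with spectrum in $[-\tau,\tau]$. Here the spectrum is the support of $\int g(x)e^{-i\xi x}dx$. Let $\tau_*$ be the supremum of the admissible numbers. By \eqref{L} and \eqref{edge},
\begin{equation}\label{beta}
\gamma\tau_*/\Delta=\beta\sqrt{M-1}.
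\end{equation}

\begin{lemma}\label{strict}
Let $0<\tau<\tau_*$. Let $g\not\equiv0$ be an even entire function of exponential type at most $\tau$, real and bounded on $\R$, with $I(|g|)<\infty$ and $g(\sqrt k)\ge0$ for all $k\ge0$. Then $I(g)>0$.
\end{lemma}

\begin{proof}
Choose an admissible $\tau'>\tau$, with weights $w_k$, and let $W=\{\sqrt k:w_k>0\}$. Let $\psi\ge0$ be an even Schwartz function with compact spectrum and $\psi(0)=1$. Apply \eqref{adm} to $g(x)\psi(\delta x)$ and let $\delta\to0$. Fatou's lemma gives $\sum w_kg(\sqrt k)\le I(g)$. Suppose that $I(g)\le0$. Then $g$ vanishes on $W$.

Fix $2\pi/\tau'<l<l'<2\pi/\tau$. Consider real even $\zeta\ne0$ with Fourier transform in $C_c^\infty(-\tau'/2,\tau'/2)$. By Plancherel's theorem, the infimum of $\int x^2\zeta^2/\int\zeta^2$ is the Dirichlet eigenvalue $(\pi/\tau')^2<l^2/4$. We can thus choose $\zeta$ so that $v=(l^2/4-x^2)\zeta^2$ has positive integral. For the test function $v(x-R)+v(x+R)$, the right side of \eqref{adm} is $2R\int v+o(R)$. Since $v\le0$ outside $[-l/2,l/2]$, the set $W$ meets $[R-l/2,R+l/2]$ for all large $R$.

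If $\sqrt k\in W$ and $k\ge1$, then $g$ vanishes at $\sqrt k$ and is nonnegative at $\sqrt{k\pm1}$. It therefore has at least two zeros in $[\sqrt{k-1},\sqrt{k+1}]$, counted with multiplicity. Every sufficiently distant open interval of length $l'$ thus contains two zeros, and $g$ has at least $4R/l'-O(1)$ zeros in $[-R,R]$. On the other hand, $|g(z)|\le Ce^{\tau|\im z|}$. By Jensen's formula, the number $Z(r)$ of zeros in $|z|\le r$ satisfies $\int_1^RZ(r)\,dr/r\le2\tau R/\pi+O(\log R)$. This contradicts $4/l'>2\tau/\pi$.
\end{proof}

\begin{theorem}\label{quad}
We have $0<\tau_*\le2j_{1,1}<7.67$, where $j_{1,1}$ is the first positive zero of the Bessel function $\mathrm J_1$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $0<\tau<\tau_*$, then $S_M$ carries a $\lfloor\tau/\Delta\rfloor$-exact measure for all large $M$.
\item If $\tau>0$ and, for infinitely many $M$, the set $S_M$ carries a $J$-accurate measure with $J\ge\tau/\Delta$, then $\tau\le\tau_*$.
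\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $J=\lfloor\tau/\Delta\rfloor$. If the claim fails, then along a subsequence there are $V\in\T_J$ with $V\ge0$ on $S_M$, $\int V\,d\nu_0<0$ and $\int|V|\,d\nu_0=\ell$. By Lemma~\ref{neg} they are uniformly bounded. The even entire functions $V(\kappa_a\sqrt\ell\,z)$ and $V(\pi-\kappa_b\sqrt\ell\,z)$ are then bounded by $Ce^{\tau|\im z|}$. Along a further subsequence they converge locally uniformly to functions $g_a$ and $g_b$. By \eqref{edge}, both limits are nonnegative at every $\sqrt k$. For each integer $A\ge1$,
\[
\frac1\ell\int_a^{a+A\ell}V\,d\nu_0\to f_0(a)\int_0^Ag_a(\sqrt x)\,dx .
\]
The same holds for absolute values and negative parts, and at the endpoint $b$. In particular $I(|g_a|)$ and $I(|g_b|)$ are finite.

On $[a+A\ell,b-A\ell]$, consecutive nodes are at most $C\sqrt{\ell/A}$ apart in $\theta$. For large $A$, Lemma~\ref{neg} bounds the integral of $V_-$ over this interval by $C\ell/\sqrt A$. Since $\int V_-\,d\nu_0>\ell/2$, the functions $g_a$ and $g_b$ are not both zero. Since $\int V\,d\nu_0<0$, letting $M\to\infty$ and then $A\to\infty$ gives $f_0(a)I(g_a)+f_0(b)I(g_b)\le0$. This contradicts Lemma~\ref{strict}.

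(b) We may take $J=\lceil\tau/\Delta\rceil$. Let $\nu$ be the accurate measure and put $w_k^M=\nu\{a+k\ell\}/(\ell f_0(a))$. For an even Schwartz function $g$ with spectrum in $[-\tau,\tau]$, Poisson summation shows that
\[
V_g(\theta)=\sum_{r\in\mathbb Z}g\big((\theta+2\pi r)/\Delta\big)
\]
has degree at most $J$, with coefficients bounded by $\Delta\|g\|_{L^1}$. Therefore
\begin{equation}\label{unfold}
\ell f_0(a)\sum_{k<M}w_k^MV_g(\theta(a+k\ell))=\int_0^\infty g(t/\Delta)\tilde f_0(t)\,dt+O\big(J^{-3}\Delta\|g\|_{L^1}\big).
\end{equation}
Here $\tilde f_0(t)\le Ct$, and $\tilde f_0(t)\sim2f_0(a)t/\kappa_a^2$ as $t\downarrow0$. Also, $\theta(a+k\ell)/\Delta$ is comparable to $\sqrt k$ uniformly in $k<M$, and tends to $\sqrt k$ for fixed $k$.

First take $g=\psi(\cdot/R)$, where $\psi\ge0$ is a fixed test function with $\psi(0)=1$ and $R=C_1\sqrt{k+1}$ with $C_1$ large. Then \eqref{unfold} gives $w_k^M\le C(k+1)$. Pass to a subsequence along which $w_k^M\to w_k$ for every $k$. For fixed $g$ we have $|V_g(\theta)|\le C(1+\theta/\Delta)^{-6}$ on $[0,\pi]$. Dividing \eqref{unfold} by $\ell f_0(a)$ and using dominated convergence gives \eqref{adm}. Thus $\tau$ is admissible.

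Finally, consecutive points of $\theta(S_M)$ are $O(\Delta)$ apart. Lemma~\ref{neg} and the proof of (b) show that some $\tau>0$ is admissible. For the upper bound, let $g(x)=\mathrm J_1(j_{1,1}x)^2/(x^2-1)$. This function is even and entire, has type $2j_{1,1}$, is $O(|x|^{-3})$, and is nonnegative at every $\sqrt k$. For $\re z>0$ one has $\int_0^\infty t\,\mathrm J_1(t)^2(t^2+z^2)^{-1}dt=\mathrm I_1(z)\mathrm K_1(z)$ \cite[6.541]{GR}. Letting $z\to ij_{1,1}$ horizontally gives $I(g)=0$. By Lemma~\ref{strict}, $\tau_*\le2j_{1,1}$.
\end{proof}

\section{Structure and Convergence of the Least Squares Estimator}\label{sec:main}

We now assume \textbf{A1--A3} and \textbf{B1--B3}. Let $L$ be as in \eqref{L} and put $\eps=e^{-L}$, so that $n^{-1/2}\le\eps\to0$. ``With high probability'' means with probability tending to one. We write $r=\|\Phi^N(\hat\nu-\nu_0)\|_n$ and $e'=Y-\Phi^N\nu_0=e+O(1/n)$.

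\begin{lemma}\label{fit}
For each $\delta\in(0,1)$, with high probability $r\le\eps^{1-\delta}$ and $\hat\nu$ is $\lfloor(1-\delta)L/\gamma\rfloor$-accurate.
\end{lemma}

\begin{proof}
By \eqref{cheb}, there is a deterministic subspace of $\R^{mn}$ of dimension $O(\log n)$ that lies within $1/n$ of every $\Phi^N\mu$ with $\|\mu\|\le2b'$. Let $\Xi$ be the norm of the projection of $e$ onto it. Then $\mathbb E\,\Xi^2=O(n^{-1}\log n)$, and uniformly over such $\mu$,
\begin{equation}\label{noise}
|\langle e',\Phi^N\mu\rangle_n|\le\Xi\,\|\Phi^N\mu\|_n+O_P(1/n).
\end{equation}
Exact measures have mass $\|\nu_0\|$ and so satisfy the mass constraint in \eqref{lse}. By Theorem~\ref{quad}(a), \eqref{beta} and \eqref{cheb}, there is a feasible $\nu_*$ with $r_*=\|\Phi^N(\nu_*-\nu_0)\|_n\le\eps^{1-o(1)}$. If $M=\infty$, take $\nu_*=\nu_0$. Comparing $\hat\nu$ with $\nu_*$ gives
\[
r^2\le r_*^2+2\Xi(r+r_*)+O_P(1/n),
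\]
so $r\le r_*+2\Xi+O_P(n^{-1/2})$. This proves the first claim. The second follows by applying the first claim and \eqref{stab}, both with $\delta/4$, to the functions $e^{-\gamma j}\chi_j$.
\end{proof}

Let $R=Y-\Phi^N\hat\nu$ be the residual, and define the gradient function
\[
D(q)=\langle R,\phi^N(q)\rangle_n,\qquad q\in\Pi .
\]
Optimality in \eqref{lse} says that $\int D\,d\nu\le\int D\,d\hat\nu$ for every feasible $\nu$. Let $D_*=\max_{S_M}D$. Taking for $\nu$ a point mass of size $\|\hat\nu\|$ or $\|\nu_0\|$ at a maximizer, we obtain
\begin{equation}\label{kkt}
D=D_*\ \text{ on }\supp\hat\nu,\qquad D_*\|\nu_0\|\le\int D\,d\hat\nu .
\end{equation}

\begin{lemma}\label{dual}
For each $\delta>0$ and each compact $B\subset\Pi$, with high probability
\[
\max_B|D'|\le\eps^{1-\delta}\qquad\text{and}\qquad\max_E|D'|\ge\eps^{2+\delta}.
\]
\end{lemma}

\begin{proof}
The holomorphic function $\langle e,\phi^N(q)\rangle_n$ has second moment $O(1/n)$ locally uniformly in $\Pi$. By the mean value inequality, its maximum on a compact set is $O_P(n^{-1/2})$. The rest of $D$ is $O(r+1/n)$ there. Lemma~\ref{fit} and Cauchy's estimate give the upper bound.

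For the lower bound it suffices to estimate $\osc D=\max_ED-\min_ED$. Passing to subsequences, we may assume that $L/\log n$ converges.

\emph{Case 1: the limit is less than $1/2$.} Then $L=\beta\sqrt M$ for large $n$. Take $\delta\in(0,1)$ so small that $\eps^{1+\delta}\ge n^{-1/2+\delta}$ eventually. We claim that $r\ge\eps^{1+\delta}$ for all large $n$, whatever the data. Otherwise \eqref{stab} would give, for infinitely many $M$, a $J$-accurate measure on $S_M$ with $J=\lfloor(1+\delta/2)L/\gamma\rfloor$. By \eqref{beta}, $J\Delta\to(1+\delta/2)\tau_*$, which contradicts Theorem~\ref{quad}(b). Now \eqref{kkt} and \eqref{noise} give
\[
\|\nu_0\|\osc D\ge\int(D-D_*)\,d\nu_0\ge\int D\,d(\nu_0-\hat\nu)\ge r^2-\Xi r-O_P(1/n).
\]
With high probability the right side is at least $r^2/2\ge\eps^{2+2\delta}/2$.

\emph{Case 2: the limit is $1/2$.} We find a direction in which the noise cannot be fitted. Define $A:L^2(\omega)\to(\R^{mn},\|\cdot\|_n)$ by $Av=\Phi^N(v\omega)$, and let $s_0\ge s_1\ge\cdots$ be its singular values. Truncating \eqref{cheb} gives $s_j\le C_\delta e^{-(1-\delta)\gamma j}$. If $v\in\T_j$ has norm one in $L^2(\omega)$, then $\|v\|_{H^\infty}\le Ce^{\gamma j}$. Applying \eqref{stab} with $f=v$ and $\mu=v\omega$ gives
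\[
1\le C_\delta e^{\gamma j}\big(\|Av\|_n+1/n\big)^{1-\delta},
\]
and the max--min principle turns this into a lower bound for $s_j$. Fix $\eta\in(0,1/2)$ and let $j=\lceil(\frac12+\eta)\gamma^{-1}\log n\rceil$. The two bounds show that both $s_j$ and $s_{j+1}$ are $n^{-1/2-\eta+o(1)}$.

In the span of the right singular vectors of indices $j$ and $j+1$, choose $v$ with $\int v\,d\omega=0$ such that $z=Av$ has $\|z\|_n=1$. These vectors are deterministic, and they satisfy $\|v\|_{L^2(\omega)}\le1/s_{j+1}$ and $\|A^*z\|_{L^2(\omega)}\le s_j$. The function $A^*z=\langle z,\phi^N(\cdot)\rangle_n$ has bounded derivatives on $E$ by \textbf{B2}. Since $\min\omega>0$, \eqref{GN} gives $\max_E|A^*z|\le n^{-1/2-\eta+o(1)}$. Consequently
\[
\langle R,z\rangle_n=\langle e',z\rangle_n+\int A^*z\,d(\nu_0-\hat\nu)=\langle e,z\rangle_n+O\big(n^{-1/2-\eta+o(1)}\big).
\]
Applying \eqref{stab} to $\mu=s_{j+1}v\omega$ shows that all entries of $z$ are at most $n^{o(1)}$ in absolute value. By Lindeberg's theorem, $\sqrt{mn}\,\langle e,z\rangle_n$ converges in law to $N(0,\sigma^2)$. Hence $|\langle R,z\rangle_n|\ge n^{-1/2-\eta/2}$ with high probability. Since $v$ has mean zero,
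\[
|\langle R,z\rangle_n|=\Big|\int Dv\,d\omega\Big|\le\frac{\osc D}{s_{j+1}}.
\]
Thus $\osc D\ge n^{-1-2\eta}$ with high probability. As $\eps=n^{-1/2+o(1)}$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{theorem}\label{main}
Assume \textbf{A1--A3} and \textbf{B1--B3}. With high probability $\hat\nu$ has finite support. Let $\hat k$ be the number of its spikes and $x_1<\dots<x_{\hat k}$ their left endpoints. The following hold in probability as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have $\hat k/L\to\K'/(2\pi\K)$, and $\hat k^{-1}\sum_j\delta_{x_j}\to\omega$ weakly. The support of $\hat\nu$ has at most $(2+o(1))\hat k$ points.
\item For all but $o(\hat k)$ indices $j$, the gap following the $j$th spike has length $(1+o(1))/(\hat k\omega(x_j))$, and the spike has mass $(1+o(1))f_0(x_j)/(\hat k\omega(x_j))$.
\item The Prohorov error satisfies
\[
L\,\rho(\hat\nu,\nu_0)\to\frac{\pi(b^2-a^2)\K}{2b}.
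\]
\item The function $U(x)=\hat\nu[a,x]-\nu_0[a,x]$ satisfies
\[
L\sup_E|U|\to\gamma\max_E\frac{f_0}\omega,\qquad L\int_a^b|U|\,dx\to\frac\gamma2\int_a^b\frac{f_0}\omega\,dx .
\]
\end{enumerate}
If $M=o(\log^2n)$, the same conclusions hold for exact data, $\sigma=0$.
\end{theorem}

\begin{proof}
The condition $\sigma>0$ was used only in Case 2 of Lemma~\ref{dual}, which accounts for the last statement. Every subsequence has a further subsequence along which, almost surely, the conclusions of Lemmas~\ref{fit} and~\ref{dual} hold eventually for each $\delta$ and $B$. Fix such a subsequence and such an outcome. Then $\hat\nu$ is $J$-accurate for some $J\sim L/\gamma$. Also $D$ is not constant, so $\hat\nu$ has finite support by \eqref{kkt}.

Let $\zeta_n$ be $1/J$ times the counting measure of the zeros of $D'$ in $E$, and let $\xi_n=(2/J)\sum_j\delta_{x_j}$. We show that both converge to $\omega$.

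\emph{Step 1: an upper bound for the zeros.} Let $z_n$ maximize $|D'|$ on $E$. Let $B\supset E$ be an open disc with closure in $\Pi$, and let $G_B$ be its Green function. The Poisson--Jensen formula and Lemma~\ref{dual} give
\[
\int G_B(z_n,q)\,d\zeta_n(q)\le\frac1J\log\frac{\sup_B|D'|}{|D'(z_n)|}\le\gamma+o(1).
\]
Since $G_B$ is bounded below on $E\times E$ by a positive constant, the masses of $\zeta_n$ are bounded. By \eqref{kkt} and Rolle's theorem,
\begin{equation}\label{rolle}
\#\supp\hat\nu\le J\|\zeta_n\|+1=O(J).
\end{equation}
Let $(z,\zeta,\xi)$ be any limit point of $(z_n,\zeta_n,\xi_n)$. Using the lower semicontinuity of $G_B$, and then letting $B$ increase to $\Pi$, we obtain
\begin{equation}\label{green}
\int G(z,q)\,d\zeta(q)\le\gamma .
\end{equation}

\emph{Step 2: each spike accounts for two zeros.} Let $M<\infty$, and consider a spike containing neither $a$ nor $b$. We have $D=D_*$ on the spike and $D\le D_*$ at the two empty nodes that flank it. Hence $D$ has a local maximum in the open interval between those nodes. These intervals are disjoint for different spikes. If $M=\infty$, each interior atom is itself a local maximum. Between two local maxima there is a local minimum. Every interval therefore contains at least twice as many zeros of $D'$ as points $x_j$, up to a bounded error. Thus $\xi\le\zeta$.

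\emph{Step 3: a lower bound for the spikes.} By Lemma~\ref{cms},
\begin{equation}\label{saw}
J|U|\le f_0/\omega+o(1)\quad\text{uniformly on }E.
\end{equation}
Across an open interval $\Gamma\subset E$ without $\hat\nu$-mass, $U$ decreases by $\nu_0(\Gamma)$. Such intervals therefore have length $O(1/J)$. For those that meet a fixed compact interval $E_0\subset(a,b)$, \eqref{saw} gives more precisely
\begin{equation}\label{gap}
\omega(\Gamma)\le(2+o(1))/J .
\end{equation}
If $M<\infty$, then $J=O(\sqrt M)$, and by \eqref{rolle} the spikes span a total length $O(J/M)=o(1)$. If $M=\infty$, this length is zero. The gaps thus cover $E_0$ up to $\omega$-measure $o(1)$, and \eqref{gap} gives $\xi(E_0)\ge\omega(E_0)$. Hence $\xi\ge\omega$.

\emph{Step 4: the bounds meet.} We have $\omega\le\xi\le\zeta$. By Lemma~\ref{conf} and \eqref{green}, $\int G(z,\cdot)\,d(\zeta-\omega)\le0$. Since $G>0$, it follows that $\zeta=\xi=\omega$. In particular $\hat k\sim J/2\sim L/(2\gamma)$. With \eqref{rolle}, this proves (i).

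\emph{Step 5: local structure and the error.} There are $(\omega(E_0)+o(1))J/2$ gaps in $E_0$. Their total $\omega$-measure is $\omega(E_0)-o(1)$, and each satisfies \eqref{gap}. Hence all but $o(J)$ of them have $\omega(\Gamma)=(2+o(1))/J$. Call these gaps regular, letting $E_0$ increase slowly to $(a,b)$. The regular gaps cover $E$ up to length $o(1)$.

Across a regular gap, $JU$ falls by $2f_0/\omega+o(1)$. By \eqref{saw}, it must start at $f_0/\omega+o(1)$ and end at $-f_0/\omega+o(1)$. It is linear in between up to $o(1)$, because $f_0$ is continuous. A spike between two regular gaps therefore has mass $(2f_0/\omega+o(1))/J$. This proves (ii). With \eqref{saw}, it also proves (iv).

Lemma~\ref{cms} gives $\limsup J\rho(\hat\nu,\nu_0)\le1/\min\omega$. For the reverse inequality, fix $\delta\in(0,1)$ and let $d=(1-\delta)/(J\min\omega)$. Near the minimum of $\omega$ there are at least $cJ$ regular gaps of length at least $2d+c/J$, for some $c>0$. The complement of the $d$-neighborhood of $\supp\hat\nu$ thus has $\nu_0$-measure bounded away from zero. Since $d\to0$, the set $\supp\hat\nu$ in the definition of $\rho$ shows that $\rho(\hat\nu,\nu_0)\ge d$ eventually. Hence $L\rho(\hat\nu,\nu_0)\to\gamma/\min\omega$. Finally, $\min\omega=2b/(\K'(b^2-a^2))$, which gives (iii).
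\end{proof}

The proof also indicates how to do better.

\begin{corollary}\label{cor}
Assume \textbf{A1--A3} and \textbf{B1--B3}.
\begin{enumerate}[label=(\alph*)]
\item If $S_M$ is replaced by the $M$ nodes with $\theta=k\pi/(M-1)$, $0\le k<M$, then $\rho(\hat\nu,\nu_0)=O_P(1/M+1/\log n)$.
\item Let $\hat\nu$ be as in \eqref{lse}. Extend it evenly to the circle in the variable $\theta$, convolve it with the probability density $k_s(t)\propto(\sin(st/2)/\sin(t/2))^4$, where $s=\lfloor L/(4\gamma)\rfloor$, and restrict to $[0,\pi]$. The resulting positive measure $\bar\nu$ satisfies $\rho(\bar\nu,\nu_0)=o_P(1/L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma~\ref{neg}, the graded mesh carries a $\lfloor cM\rfloor$-exact measure for some $c>0$. The proof of Lemma~\ref{fit} then applies with $L$ replaced by $\min\{\frac12\log n,c\gamma M\}$. Lemma~\ref{cms} gives the result.

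(b) Here the even extension is the sum of $\hat\nu$ and its reflection. The kernel $k_s$ has degree less than $L/(2\gamma)$. By Lemma~\ref{fit}, with high probability $\bar\nu$ has density $\tilde f_0*k_s+O(L^{-3})$ in $\theta$. The odd function $F(\theta)=\int_0^\theta\tilde f_0$ has a uniformly continuous derivative, and $k_s$ is even with second moment $O(s^{-2})$. Hence $F*k_s-F=o(1/s)$ uniformly. The distribution functions of $\bar\nu$ and $\nu_0$ therefore differ by $o(1/L)$. Since $\min f_0>0$, the quantile coupling finishes the proof.
\end{proof}

\section{Application to the Transdermal Transport of Alcohol}\label{sec:app}

Let $\phi(q)$ consist of the outputs of \eqref{pde1}--\eqref{pde3} with $q_1=q$, $q_2=1$ and inputs $u_1,\dots,u_m$. Let $\phi^N(q)$ be their Galerkin approximations by linear splines on $N$ equal subintervals of $[0,1]$, as in \cite{ALR}. For inputs that are constant between sampling times, the sampled outputs are those of the discrete-time systems used there. We need one condition on the inputs.
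\begin{itemize}[leftmargin=0.45in]
\item[\textbf{C1.}] All inputs are bounded and measurable. For one of them, $u$, there are $t_0\ge0$ and $t_1\in(0,T-t_0]$ such that $u=0$ on $[0,t_0)$, $u\in C^\infty[t_0,t_0+t_1]$, and $u^{(k)}(t_0)\ne0$ for some $k\ge0$.
\end{itemize}
Any nonzero step function or piecewise polynomial can serve as $u$.

\begin{theorem}\label{alcohol}
Under \textbf{C1}, the system \eqref{pde1}--\eqref{pde3} and its Galerkin approximations satisfy \textbf{B1--B3}. Theorem~\ref{main} and Corollary~\ref{cor} therefore hold for this system under \textbf{A1--A3}.
\end{theorem}

\begin{proof}
\emph{Assumption \textbf{B2}.} Let $X$ be $H^1(0,1)$ or one of the spline spaces. The transfer function at $\lambda$ is $x(0)$, where $x\in X$ solves
\[
\lambda\int_0^1x\bar\psi+q\int_0^1x'\bar\psi'+x(0)\bar\psi(0)=\bar\psi(1),\qquad\psi\in X .
\]
Let $q$ range over a compact subset of $\Pi$, on which $|\arg q|\le\alpha<\pi/2$. Fix $\alpha'\in(\pi/2,\pi-\alpha)$ and let $\lambda\in\Sigma=\{|\lambda|\ge1,\ |\arg\lambda|\le\alpha'\}$. The numbers $\lambda$, $q$ and $1$ lie in a sector of opening $\alpha+\alpha'<\pi$. For $\psi=x$, the modulus of the left side is therefore at least
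\[
c\big(|\lambda|\,\|x\|_{L^2}^2+\|x'\|_{L^2}^2\big)\ge c'|\lambda|^{1/2}\|x\|_\infty^2 .
\]
By the Lax--Milgram lemma the solution exists and is holomorphic in $(\lambda,q)$, and $|x(0)|\le C|\lambda|^{-1/2}$ with $C$ independent of $X$. On $\partial\Sigma$ we have $\|e^{\lambda t}\|_{L^1(0,T)}\le C/|\lambda|$. Inverting the Laplace transform along $\partial\Sigma$ shows that the impulse responses are holomorphic $L^1(0,T)$-valued functions of $q$, locally bounded uniformly in $N$. By C\'ea's lemma and dominated convergence they converge for each $q$ as $N\to\infty$, and hence locally uniformly. Convolution with the bounded inputs gives \textbf{B2}.

\emph{Assumption \textbf{B1}.} For $q\in E$ put $p=1/q$ and $w=\sqrt{q\lambda}$, with $\re w>0$. Solving the boundary value problem gives the exact transfer function
\begin{equation}\label{H}
H(\lambda;q)=\frac1{\cosh pw+w\sinh pw}=\frac2{w+1}\sum_{j\ge0}\Big(\frac{w-1}{w+1}\Big)^je^{-(2j+1)pw}.
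\end{equation}
On $\re\lambda=1$, the sum of the absolute values of the terms is at most $1/\sinh(p\re w)\le Ce^{-c\sqrt{|\lambda|}}$. The impulse response $h(t;q)$, extended by zero to $t<0$, is therefore smooth in $t$, and each derivative is bounded on $[0,T]\times E$. This gives \textbf{B1}.

\emph{Assumption \textbf{B3}.} Let $\|\mu\|\le1$ and $\|\Phi\mu\|_\infty\le e^{-\Lambda}$. We may assume that $\Lambda$ is large. Call a quantity \emph{small} if for every $\delta>0$ its modulus is at most $C_\delta e^{-(1-\delta)\Lambda}$, with $C_\delta$ independent of $\mu$ and $\Lambda$. A function is small on a set if its supremum norm there is small. We must show that $\int f\,d\mu$ is small, uniformly over $\|f\|_{H^\infty}\le1$.

\emph{Step 1: removing the input.} Let $\bar h=\int h(\cdot;q)\,d\mu(q)$ and $y=\bar h*u$. If $k$ is the least index in \textbf{C1}, then
\[
y^{(k+1)}(t_0+t)=u^{(k)}(t_0)\bar h(t)+\int_0^t\bar h(s)u^{(k+1)}(t_0+t-s)\,ds,\qquad0\le t\le t_1 .
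\]
The left side is small by \textbf{B1} and \eqref{GN}. By Gronwall's inequality, $\bar h$ is small on $[0,t_1]$.

\emph{Step 2: a short-time representation.} Define the entire functions
\[
F_\alpha(s)=\int p^\alpha e^{-ps}\,d\mu(q),\qquad F=F_{1/2}.
\]
For $s\ge0$ they satisfy $|F_\alpha(s)|\le C_\alpha e^{-s/b}$ and
\[
F_\alpha'=-F_{\alpha+1},\qquad F_1(s)=\frac1{\sqrt\pi}\int_\R F_{3/2}(s+v^2)\,dv,\qquad F_0(s)=\int_s^\infty F_1 .
\]
Suppose that $F$ is small on $[s_0,\infty)$, where $s_0\ge0$ may depend on $\Lambda$. Then so is $F_{3/2}$, by \eqref{GN} on unit intervals. Taking a weighted geometric mean with the exponential bound and using the last two identities, we get
\begin{equation}\label{transfer}
|F_0(s)|+|F_1(s)|\le C_\delta e^{-(1-2\delta)\Lambda-\delta s/b},\qquad s\ge s_0 .
\end{equation}

Now invert \eqref{H} term by term. Substitute $\lambda=pw^2$ and move the $j$th contour to the line $w=(2j+1)/(2t)+iv/\sqrt t$, $v\in\R$. With $s=1/(4t)$, this gives
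\[
\frac{\sqrt{\pi t}}2\,h(t;q)=\frac1{\sqrt\pi}\sum_{j\ge0}\int_\R A_j\,p\,e^{-p((2j+1)^2s+v^2)}\,dv,\qquad A_j=\frac w{w+1}\Big(\frac{w-1}{w+1}\Big)^j .
\]
On these lines the amplitudes $A_j$ do not depend on $q$, and $|A_j|\le1$. In the term $j=0$, write $A_0=1-p\int_0^\infty e^{-px(w+1)}dx$ and evaluate the Gaussian integrals. Integrating against $\mu$, we obtain
\begin{equation}\label{volterra}
\frac{\sqrt{\pi t}}2\,\bar h(t)=F(s)-\int_0^\infty F_{3/2}\big(s(1+x)^2+x\big)\,dx+\frac1{\sqrt\pi}\sum_{j\ge1}\int_\R A_jF_1\big((2j+1)^2s+v^2\big)\,dv .
\end{equation}
The derivative of $s(1+x)^2+x$ in $x$ increases from $2s+1$ to infinity. Since $F_{3/2}=-F'$, an integration by parts bounds the first integral in \eqref{volterra} by $\frac2{2s+1}\sup_{[s,\infty)}|F|$.

\emph{Step 3: removing the reflections.} Let $s_1\ge\max\{2,1/(4t_1)\}$, and suppose that $F$ is small on $[9s_1,\infty)$. For $s\ge s_1$, the left side of \eqref{volterra} is small by Step 1, and the sum over $j\ge1$ is small by \eqref{transfer}. Thus $\sup_{[s_1,\infty)}|F|$ is at most $2/5$ of itself plus a small quantity, and so it is small. The exponential bound shows that $F$ is small on $[b\Lambda,\infty)$. After finitely many repetitions, $F$ is small on $[\eta\Lambda,\infty)$ for any fixed $\eta\in(0,1)$.

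On the disc $|s-\eta\Lambda|\le\Lambda$ we have $|F|\le Ce^{\Lambda/a}$. Slit the disc along the radius $[\eta\Lambda,(1+\eta)\Lambda]$. Let $\vartheta(\eta)$ be the largest harmonic measure of the circle seen from a point of $[0,\eta\Lambda)$. By scaling it does not depend on $\Lambda$. It tends to zero with $\eta$, because the tip of the slit is a regular boundary point. The two-constants theorem \cite{Ransford} gives
\[
|F(s)|\le C_{\delta,\eta}\exp\big(-(1-\delta)(1-\vartheta)\Lambda+\vartheta\Lambda/a\big),\qquad0\le s\le\eta\Lambda .
\]
Since $\eta$ and $\delta$ are arbitrary, $F$ is small on $[0,\infty)$.

\emph{Step 4: conclusion.} If $\|f\|_{H^\infty}\le1$, then $f(1/p)/(1+p)$ has bounded norm in the Hardy space $H^2(\Pi)$. By the Paley--Wiener theorem it is the Laplace transform of a function $g$ with $\|g\|_{L^2(0,\infty)}\le C$. Hence
\[
\int f\,d\mu=\int_0^\infty g(s)\big(F_0(s)+F_1(s)\big)\,ds,
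\]
which is small by \eqref{transfer} with $s_0=0$.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:disc}

The unpenalized estimator behaves like a Gaussian quadrature rule for the true distribution in the variable $\cos\theta$. It reproduces about $L/\gamma$ moments with half as many spikes. Its Prohorov error is asymptotically half of the widest gap between spikes, which explains why the true density does not appear in the limit.

This has three consequences for the scheme of \cite{ALR}. First, refining a uniform mesh beyond $(\log n)^2/(4\beta^2)$ diffusivity nodes has no effect on the leading term of the error. Second, a mesh graded according to $\omega$ attains the same order of error with on the order of $\log n$ nodes. Third, the leading term is a defect of the estimator and not of the data, since Corollary~\ref{cor}(b) removes it using only the continuity of the density. This supports the decision in \cite{ALR} to regularize, although we have not analyzed the particular penalty used there.

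The results are asymptotic statements for a fixed true distribution, and convergence on a logarithmic scale may be slow. They require $a>0$ and a density that is positive on all of $[a,b]$. In particular, they do not cover the simulation in \cite{ALR}, which uses a Beta density on $[0,1]$. We have not treated a true support that is smaller than the parameter interval, and we do not know the exact value of $\tau_*$.

Sections~\ref{sec:quad} and~\ref{sec:main} use the dynamics only through \textbf{B1--B3}. The proof of \textbf{B2} rests on the affine dependence of the form on the diffusivity, whereas that of \textbf{B3} uses the explicit transfer function. It would be of interest to know which other abstract parabolic systems satisfy \textbf{B1--B3}, since all of them share the constants found here.

\begin{thebibliography}{99}
\bibitem{ALR} Asserian, L., Luczak, S.E., Rosen, I.G.: Prohorov metric-based nonparametric estimation of the distribution of random parameters in abstract parabolic systems with application to the transdermal transport of alcohol. arXiv:2304.11806 (2023)
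\bibitem{BB} Banks, H.T., Bihari, K.L.: Modelling and estimating uncertainty in parameter estimation. Inverse Problems 17, 95--111 (2001)
\bibitem{BFR} Banks, H.T., Flores, K.B., Rosen, I.G., Rutter, E.M., Sirlanci, M., Thompson, W.C.: The Prohorov metric framework and aggregate data inverse problems for random PDEs. Commun. Appl. Anal. 22, 415--446 (2018)
\bibitem{BBP} Bertero, M., Boccacci, P., Pike, E.R.: On the recovery and resolution of exponential relaxation rates from experimental data: a singular-value analysis of the Laplace transform inversion in the presence of noise. Proc. R. Soc. Lond. A 383, 15--29 (1982)
\bibitem{DYPS} Dytso, A., Yagli, S., Poor, H.V., Shamai, S.: The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. IEEE Trans. Inform. Theory 66, 2006--2022 (2020)
\bibitem{GR} Gradshteyn, I.S., Ryzhik, I.M.: Table of Integrals, Series, and Products, 7th edn. Academic Press (2007)
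\bibitem{HT} Hale, N., Trefethen, L.N.: New quadrature formulas from conformal maps. SIAM J. Numer. Anal. 46, 930--948 (2008)
\bibitem{HSW} Han, Y., Shen, Y., Wu, Y.: Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026)
\bibitem{Huy} Huybrechs, D.: Stable high-order quadrature rules with equidistant points. J. Comput. Appl. Math. 231, 933--947 (2009)
\bibitem{Koyama} Koyama, Y.M.: Exponential sum approximations of finite completely monotonic functions. arXiv preprint (2023)
\bibitem{Lindsay} Lindsay, B.G.: The geometry of mixture likelihoods: a general theory. Ann. Statist. 11, 86--94 (1983)
\bibitem{PS} Polyanskiy, Y., Sellke, M.: Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193 (2025)
\bibitem{PW} Polyanskiy, Y., Wu, Y.: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020)
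\bibitem{Ransford} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
\bibitem{SGS} Soloff, J.A., Guntuboyina, A., Sen, B.: Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466 (2021)
\bibitem{Vaaler} Vaaler, J.D.: Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. 12, 183--216 (1985)
\bibitem{Wilson} Wilson, M.W.: Necessary and sufficient conditions for equidistant quadrature formula. SIAM J. Numer. Anal. 7, 134--141 (1970)
\end{thebibliography}

\end{document}
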